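# Mining Sequential Patterns with a Sample Size Independent of Transaction Length

Claude

*Autonomous unpublished manuscript*

**Abstract:** How many transactions are needed to find the sequential patterns that are frequent in the process generating the data? The known a priori answers grow with the length of the transactions, and for arbitrary processes this is unavoidable. We show that the dependence on length disappears for every finite-state process. If $n$ transactions are drawn from a labelled Markov source with $m$ states, the empirical frequencies of all sequential patterns converge uniformly at rate $n^{-1/(2m)}$, up to logarithmic factors. No assumption is made on transaction length, pattern length, transition probabilities or mixing. The exponent is exact, and no algorithm improves it on processes whose density with respect to such a source is at most two. For chains with bounded hitting times and spread-out lengths, the rate becomes $n^{-1/3}$. As a consequence, mining with the Rademacher complexity certifies these accuracies without knowing the source.

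**Keywords:** data mining; sequential patterns; Rademacher complexity; Markov chains; uniform convergence; sample complexity

## 1. Introduction

Sequential pattern mining [1] searches a collection of sequences for ordered combinations of events that occur in many of them. Often the collection is only a sample, and the patterns of interest are the *true frequent* ones, which have high probability under the generating process. Santoro, Tonon and Vandin [2] gave the first rigorous algorithms for this task. They reduce it to bounding the *maximum deviation*, the largest difference between the empirical and the true frequency of a pattern.

Reference [2] bounds the deviation through the VC-dimension and through the Rademacher complexity. Its VC bound has order $\sqrt{d/n}$, where $d$ is the largest integer such that $d$ distinct transactions have at least $d$ items each. This bound is vacuous when the transactions are distinct and longer than they are numerous. The Rademacher estimate is tighter in the experiments of Reference [2], but it comes with no guarantee of being small on long transactions. For arbitrary processes no such guarantee exists, since the VC-dimension is linear in the length even over two items [3].

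This leaves a basic question. For the processes commonly used to model sequences, namely Markov chains and hidden Markov models, does some number of transactions suffice for all patterns at once, however long the transactions are? We prove that it does, and we determine its order.

### 1.1. Our Contributions

Here $\tilde O$ and $\tilde\Omega$ hide powers of logarithms, and constants, that depend only on the number $m$ of states.

- We prove that the expected maximum deviation is $\tilde O(n^{-1/(2m)})$ for every $m$-state source, uniformly over its parameters. The bound extends to every process with bounded density with respect to such a source (Theorem 1).
- We prove a matching lower bound. It holds for empirical frequencies on $m$-state sources, and for all algorithms when densities up to two are allowed (Theorem 2).
- We show that the exponent can grow with $m$ only through slow transitions. With bounded hitting times and a spread-out length distribution, the rate is $n^{-1/3}$ up to logarithms, with polynomial dependence on $m$. This exponent is also exact (Theorem 3).
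- We deduce that $\tilde O(\mu^{-2m})$ transactions suffice to mine and certify a $\mu$-approximation of the true frequent sequential patterns. The algorithm remains correct on arbitrary processes (Theorem 4).

### 1.2. Related Work

True frequent patterns were introduced for itemsets by Riondato and Vandin [4]. For sequences, References [2,5] bound the VC-dimension in terms of the sizes of the transactions. DiCicco and Reichman [3] show that the VC-dimension on binary strings of length $L$ is $\Theta(L)$. Rademacher averages were applied to pattern mining by Riondato and Upfal [6], and MCRapper [7] computes their Monte Carlo estimates for general pattern families. These methods give certificates from the data. We determine how small such certificates are on finite-state sources.

Kontorovich and Weiss [8] prove uniform inequalities for symbol frequencies along one trajectory of a geometrically ergodic chain. References [9,10] study the efficient learning of an unknown subsequence under restricted distributions, including Markovian ones. As far as we know, no earlier work bounds the maximum deviation of all sequential patterns on such sources independently of length.

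Our proofs borrow three ideas. We cut words into factors over smaller alphabets, a variant of Hébrard's arch factorization [11]. Karandikar, Kufleitner and Schnoebelen [12] use that factorization, and nested separator letters, to count the classes of Simon's congruence by induction on the alphabet. Rounding the state of a monotone computation up and down is the sandwiching technique of Meka and Zuckerman [13]. Deriving concentration of a hitting time from bounded changes in its expected remaining value follows Aldous [14]. The main additional ingredient is control of the transactions on which a sandwich fails, simultaneously for all patterns.

## 2. Preliminaries

In this section we fix the mining task, the class of processes, and the standard inequalities that we use.

### 2.1. Sequential Pattern Mining

Transactions and patterns are finite sequences of itemsets. A pattern $p=\langle P_1,\dots,P_k\rangle$ is *contained* in $\tau=\langle T_1,\dots,T_l\rangle$, written $p\sqsubseteq\tau$, if $P_j\subseteq T_{i_j}$ for some $i_1<\dots<i_k$. Let $\phi_p(\tau)$ be the indicator of $p\sqsubseteq \tau$. Containment is decided by the *greedy match*, which matches each itemset as early as possible.

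A dataset $\mathcal D$ consists of $n$ independent transactions $\tau_1,\dots,\tau_n$ with law $\pi$. The frequency $f_{\mathcal D}(p)$ is the average of $\phi_p$ on $\mathcal D$, and the true frequency $t_\pi(p)$ is its expectation. The sets $FSP(\mathcal D,\theta)$ and $TFSP(\pi,\theta)$ list the patterns for which the respective frequency is at least $\theta$, together with that frequency.

Following Reference [2], consider a list of patterns with estimates within $\mu/2$ of their true frequencies. It is a *$\mu$-approximation* of $TFSP(\pi,\theta)$ if it includes every $p$ with $t_\pi(p)\ge\theta$ and none with $t_\pi(p)<\theta-\mu$. It is a *false positives free* (FPF) $\mu$-approximation if it includes every $p$ with $t_\pi(p)\ge\theta+\mu$ and none with $t_\pi(p)<\theta$.

### 2.2. Finite-State Sources

**Definition 1.** A *chain* is a substochastic matrix $Q$ on a finite set $S$ with $Q^t\to0$. A *run* $Y$ from $s$ starts with $Y_1=s$, moves according to $Q$, and stops with the missing probability. An *$m$-state source* consists of a chain with $m$ states, an initial distribution, and an itemset labelling each state. Its transaction is the sequence of labels of a run. A law $\pi$ is *$B$-dominated* by a source with law $\pi_0$ if $\pi\le B\pi_0$.

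Labels may overlap or coincide. A hidden Markov model with random stopping, $h$ hidden states and $k$ possible outputs is therefore a source with $hk$ states. Higher-order chains are covered in the same way. We write $\Pr_s$ and $\mathbb E_s$ for a start at $s$.

### 2.3. Maximum Deviation and Rademacher Complexity

With independent uniform signs $\sigma_i$, define

$$\Delta=\sup_p|f_{\mathcal D}(p)-t_\pi(p)|,\qquad \tilde R=\sup_p\Big|\frac1n\sum_{i=1}^n\sigma_i\phi_p(\tau_i)\Big|.$$

Symmetrization [15] gives

$$\mathbb E\Delta\le2\,\mathbb E\tilde R,\qquad \mathbb E\tilde R\le2\,\mathbb E\Delta+n^{-1/2}.\tag{1}$$

For $M$ functions bounded by 1 in absolute value, with second moments at most $v$, Bernstein's inequality [15] bounds the expected maximum deviation by

$$O\Big(\sqrt{v\ln(2M)/n}+\ln(2M)/n\Big).\tag{2}$$

For indicators of intervals of a real variable, the expected maximum deviation is $O(n^{-1/2})$.

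## 3. An Upper Bound on the Maximum Deviation

In this section we prove our main result. Throughout Sections 3 and 4, implied constants depend only on $m$.

**Theorem 1.** *For every $m$ there is $a=a(m)$ such that, if $n\ge8$ and $\pi$ is $B$-dominated by an $m$-state source, then*

$$\mathbb E\Delta\le B\,(\ln n)^{a}\,n^{-1/(2m)}.$$

The proof is by induction on $m$. We cut a run into phases, each of which omits a state. To reach accuracy $1/r$ on runs with at most about $r^2$ phases, we describe the action of a pattern phase by phase. On runs with more phases, a uniform law of large numbers reduces the pattern to its expected matching time. In both cases the additional state costs a factor $r^2$.

### 3.1. Brackets with Few Exceptions

We work with runs, replacing each itemset of a pattern by the set of states whose labels contain it. Thus a *word* is a finite sequence of states, and a *pattern* is a finite sequence of subsets of $S$, called *letters*. Empty letters and the empty pattern are allowed. A *factor* is a contiguous piece.

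For $p=p_1\cdots p_L$, write $p(i,j]=p_{i+1}\cdots p_j$ and

$$i\cdot y=\max\{j\ge i:\ p(i,j]\sqsubseteq y\}.$$

This is nondecreasing in $i$, and $i\cdot(yy')=(i\cdot y)\cdot y'$.

A pattern can be tailored to the sample, so we allow our approximations to fail on some runs. The next definition limits the number of failures.

**Definition 2.** Let $(\mu_s)$ be subprobability measures on words, and let $E\ge0$. A family $\mathcal A$ of sets of words is *$(E,\ell)$-thin* if, for all $h\ge1$ and all $s_1,\dots,s_h$,

$$(\mu_{s_1}\otimes\dots\otimes\mu_{s_h})\Big(\bigcup_{A\in\mathcal A}A^h\Big)\le e^{E-\ell h}.$$

Unless stated otherwise, $\mu_s$ is the law of the run from $s$.

Letting $h\to\infty$ shows that every member of a thin family has measure at most $e^{-\ell}$. Conversely, a single such set forms a $(0,\ell)$-thin family. If $\mathcal A_1,\dots,\mathcal A_t$ are $(E_i,\ell)$-thin, then:

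- the family $\bigcup_i\mathcal A_i$ is $(\max_iE_i+\ln t,\ \ell)$-thin;
- the family of unions $A_1\cup\dots\cup A_t$ with $A_i\in\mathcal A_i$ is $(\sum_iE_i,\ \ell-\ln t)$-thin.

The first rule is a union bound. For the second, sum over the $t^h$ assignments of words to indices and use independence.

**Definition 3.** A *program* of width $R$ is a sequence $q=(q_1,\dots,q_R)$ of patterns. For $0\le u\le R$, put

$$g_q(y,u)=\max\{v\ge u:\ q_{u+1}\cdots q_v\sqsubseteq y\}.$$

A *bracket* is a pair $(g^-,g^+)$ of functions of $(y,u)$ with values in $\{0,\dots,R\}$.

For a parameter $\ell\ge2$, we write $U\preceq V$ if $U\le\ell^{O(1)}V$.

**Proposition 1.** *Fix a chain with at most $m$ states, $R\ge1$ and $\ell\ge2+\ln R$. To each program $q$ of width $R$ one can assign a bracket and a set of words $A_q$ such that:*

*(a) $g^-(y,u)\le g_q(y,u)\le g^+(y,u)$ for all $u$ and all $y\notin A_q$;*

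*(b) $\mathbb E_s|g^\pm(Y,u)-g_q(Y,u)|\preceq1$ for all $s,u$;*

*(c) the logarithm of the number of distinct brackets is $\preceq R^{2m-1}$;*

*(d) the family $\{A_q\}$ is $(E,\ell)$-thin for some $E\preceq R^{2m-1}$.*

Words of probability zero can always be added to $A_q$, and we ignore them.

**Proof of Theorem 1.** Assume $B\le n$, since otherwise the bound is trivial. Lift $\pi$ to a law on runs with density at most $B$. Let $\ell=4\ln n$ and $R_j=2^j$, and let $J$ be the largest index with $R_J^{2m}\le n$.

Given $p$, apply Proposition 1 to the program of width $R_j$ consisting of $p$ followed by empty patterns. For this program $g_q(\cdot,0)=R_j\phi_p$. The functions $\phi_{p,j}^\pm=g^\pm(\cdot,0)/R_j$ take values in $[0,1]$ and satisfy $\mathbb E_\pi|\phi^\pm_{p,j}-\phi_p|\preceq B/R_j$.

Set $\phi^\pm_{p,-1}=0$. The differences $\phi^\pm_{p,j}-\phi^\pm_{p,j-1}$ have second moment $\preceq B/R_j$, and the logarithm of their number is $\preceq R_j^{2m-1}$. By (2), the expected maximum deviation of the functions $\phi^\pm_{p,J}$ is

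$$\preceq\sum_{j\le J}\Big(\sqrt{BR_j^{2m-2}/n}+R_j^{2m-1}/n\Big)\preceq B/R_J.$$

Let $E$ be given by (d) at width $R_J$, and let $h=\lceil E\rceil+1$. The probability that some $A_q$ contains $h$ sampled runs is at most $(nB)^he^{E-\ell h}\le1/n$. Outside this event, for every $p$, the frequency $f_{\mathcal D}(p)$ lies between the empirical means of $\phi^-_{p,J}$ and $\phi^+_{p,J}$, up to an error $h/n\preceq1/R_J$. Hence $\mathbb E\Delta\preceq B/R_J$. □

### 3.2. Phases and Costs

The case $m=1$ of Proposition 1 is treated in Section 3.6. Until then, let $|S|=m\ge2$ and assume the proposition for fewer states.

We may assume $\ell\ge C_0(1+\ln R)$ for a large constant $C_0$, and prove (d) with $\ell/2$ in place of $\ell$. Applying that result to $C_0\ell$ gives the general statement. We call a family *thin with budget $E$* if it is $(E,\ell-O(\ln(\ell R)))$-thin. Its members have measure at most $e^{-\ell/2}\le 1/R$.

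Extend $Y$ to an infinite trajectory $X$ by jumping to a uniformly random state whenever the chain would stop. Then $X$ is an irreducible Markov chain, whose matrix we call $P$.

Cut a word into *phases* by repeatedly removing the longest prefix that omits some state. The number $N(y)$ of phases is the least number of factors, each omitting a state, into which $y$ can be cut. Therefore $N$ is monotone under taking factors, and

$$N(y)+N(y')-1\le N(yy')\le N(y)+N(y').\tag{3}$$

Let $Z_1,Z_2,\dots$ be the phases of $X$, with first states $s_1,s_2,\dots$. The only state omitted by $Z_k$ is $s_{k+1}$. The phases of $Y$ are those of $X$, except that the final one may be truncated.

For a pattern $f$, let $N_f$ be the index of the phase of $X$ in which its greedy match ends. It is $0$ for the empty pattern, and $\infty$ if $f$ has an empty letter. Put $\nu_s(f)=\mathbb E_sN_f$, and call $\nu(f)=\max_s\nu_s(f)$ the *cost* of $f$. The cost of a word is its cost as a pattern of singletons. Finally, let

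$$\rho=\max_s\Pr_s(N(Y)=1)>0.$$

**Lemma 1** (Proof in Appendix A). *For patterns without empty letters and for every state $s$:*

*(i) $\nu_s(f)\ge\nu(f)-1$ and $\nu(f)+\nu(f')-2\le\nu(ff')\le\nu(f)+\nu(f')$. A letter costs at most 2, cost is monotone under taking factors, and $f\sqsubseteq y$ implies $\nu(f)\le\nu(y)$.*

*(ii) $\mathbb E_s e^{c_0\nu(Z_1)}\le2$ for a constant $c_0\in(0,1]$.*

*(iii) $\Pr_s(N(Y)=k)\le\rho$, $\ \Pr_s(N(Y)>2k)\le(1-\rho)^k$, and $\Pr_s(f\not\sqsubseteq Y)\le\rho\,\nu(f)$.*

*(iv) There is an integer $K$ with $\ell/\rho\le K=O(\ell/\rho)$ such that $\Pr_s(N(Y)>K\text{ or }\nu(Y)>K/2)\le e^{-\ell}$.*

Fix this $K$. In Sections 3.3–3.5 we consider a program of width $r$, with $1\le r\le R$, whose concatenation $p=p_1\cdots p_L$ has cost at most $K$. We call such a program *short*. Its cut points in $p$ are $0=j_0\le\dots\le j_r=L$.

### 3.3. Approximating One Phase

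The *level* of position $i$ is $b(i)=\lfloor\nu(p(0,i])\rfloor\in\{0,\dots,K\}$. By Lemma 1(i), for $i\le j$ and every word $z$,

$$|b(j)-b(i)-\nu(p(i,j])|\le3,\qquad b(i\cdot z)\le b(i)+\nu(z)+3.\tag{4}$$

A *scoring* is a function $\kappa$ on positions such that $\kappa(0)=0$, the difference $\kappa-b$ is integer-valued and nondecreasing, and

$$\kappa(j)-\kappa(i)=O\big(r(b(j)-b(i)+1)\big)\qquad(i\le j).$$

The values attained by $\kappa$ are *scores*. The positions with score $x$ form an interval $[\underline x,\overline x]$ and share a level $b(x)$. The exact transitions from the two ends of this interval are

$$\chi^-(z,x)=\kappa(\underline x\cdot z),\qquad\chi^+(z,x)=\kappa(\overline x\cdot z).$$

We consider two kinds of phase. For *complete* phases, $\mu_s$ is the law of $Z_1$, and we put $\omega=1$. For *final* phases, $\mu_s(z)=\Pr_s(Y=z)$ on words with $N(z)=1$, and we put $\omega=\rho$.

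**Lemma 2** (Proof in Appendix A). *Fix a kind of phase with $\omega\ge r^{-2}$. For every such $p$ and scoring $\kappa$, there are score-valued maps $\psi^\pm(z,x)$ and sets $A_0,\dots,A_K$ with the following properties, where $E_0\preceq r^{2m-3}$.*

*(a) If $z\notin A_{b(x)}$, then $\psi^-(z,x)\le\chi^-(z,x)$ and $\psi^+(z,x)\ge\chi^+(z,x)$.*

*(b) $\int|\psi^\pm(z,x)-\chi^\pm(z,x)|\,d\mu_s(z)\preceq\omega$ for all $s,x$.*

*(c) $\psi^\pm(z,x)\ge x$ and $b(\psi^\pm(z,x))\le b(x)+O(\ell)$.*

*(d) As $(p,\kappa)$ varies, the table consisting of the scores, their levels and the maps $\psi^\pm$ takes at most $e^{(K+1)E_0}$ values. All the sets $A_b$ belong to one family that is thin for $(\mu_s)$ with budget $E_0$.*

Start from $x_0=\kappa(i)$ and iterate $x_k=\psi^+(z_k,x_{k-1})$. By (a) and monotonicity, $\overline{x_k}\ge i\cdot z_1\cdots z_k$ as long as no exception occurs. Iterating $\psi^-$ gives $\underline{x_k}\le i\cdot z_1\cdots z_k$ instead. We call these the *upper* and *lower simulations*.

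### 3.4. Runs with Few Phases

**Lemma 3.** *If $\rho\ge r^{-2}$, the conclusions of Proposition 1 hold for short programs of width $r$, with $r$ in place of $R$ and with thinness as in Section 3.2.*

**Proof.** Here $K=O(\ell r^2)$. Let $F(i)=\max\{v:j_v\le i\}$, so that $g_q(y,u)=F(j_u\cdot y)$. Put $V_i(s)=\mathbb E_sF(i\cdot Y)$, which lies in $[0,r]$ and is nondecreasing in $i$.

Let $i\le j$. If a run from $s$ matches $p(i,j]$ and later visits $s$, then from that visit on it is a fresh run from $s$. Lemma 1 therefore gives

$$V_j(s)-V_i(s)\le r\Pr_s\big(p(i,j]\{s\}\not\sqsubseteq Y\big)\le r\rho\,\big(\nu(p(i,j])+2\big).$$

Consequently, after subtracting its value at $0$,

$$\kappa(i)=b(i)+F(i)+\sum_s\lfloor V_i(s)/\rho\rfloor$$

is a scoring. All its summands are nondecreasing, so

$$|V_i(s)-V_j(s)|\le\rho\,(|\kappa(i)-\kappa(j)|+1),\qquad|F(i)-F(j)|\le|\kappa(i)-\kappa(j)|.\tag{5}$$

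In particular, $F$ is a function of the score.

Apply Lemma 2 to both kinds of phase. Given $(y,u)$, run the two simulations from $\kappa(j_u)$ through the phases of $y$, using the final-phase maps for the last one. Let $g^\pm(y,u)$ be the value of $F$ at the end. Let $A_q$ consist of the words that have more than $K$ phases, or have a phase in $\bigcup_bA_b$ for the corresponding kind. Then (a) holds.

The bracket is determined by the two tables, by $F$ as a function of the score, and by the scores $\kappa(j_u)$. The logarithm of the number of possibilities is $O(KE_0+rK)\preceq r^{2m-1}$. This proves (c).

For (d), the sets $\bigcup_bA_b$ of each kind form a thin family with budget $(K+1)E_0$. Suppose that $h$ independent runs all lie in one $A_q$. For each run, specify either that it has too many phases, or the index and kind of an exceptional phase. There are at most $(2K+1)^h$ specifications. Conditionally on being reached and on their first states, the specified phases are independent, and their laws on the specified kind are dominated by the measures $\mu_s$. Since $\ln K=O(\ln(\ell R))$, the family $\{A_q\}$ is thin with budget $2(K+1)E_0\preceq r^{2m-1}$.

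For (b), follow the value $V_{\overline{x_k}}(s_{k+1})$ along the upper simulation, replacing it by $F(\overline{x_k})$ when the run ends. A step using $\chi^+$ would preserve its conditional expectation. By (5) and Lemma 2(b), a step using $\psi^+$ changes that expectation by $\preceq\rho$. Indeed, complete phases contribute $\rho\,\ell^{O(1)}$ through $V$, and final phases contribute $\rho\,\ell^{O(1)}$ through $F$.

Since $\mathbb E_sN(Y)\le2/\rho$, we get $|\mathbb E_sg^+(Y,u)-\mathbb E_sg_q(Y,u)|\preceq1$. The difference $g^+-g_q$ is nonnegative outside a set of probability at most $1/R$, which gives (b). The lower simulation is treated in the same way. □

### 3.5. Runs with Many Phases

**Lemma 4.** *The conclusion of Lemma 3 also holds if $\rho<r^{-2}$.*

**Proof.** Now $K\ge\ell r^2$. Let $D=\ell^aK/r$, where the constant $a\ge1$ is chosen below. If $D>K$, then $r\preceq1$ and the bracket $g^-=u$, $g^+=r$ suffices. So assume $D\le K$.

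*The bracket.* Write $f_{uv}=p(j_u,j_v]$, and round $b(j_v)$ down to a multiple $t_v$ of $K/r$. By (4), $|t_v-t_u-\nu(f_{uv})|\le D$. Define

$$g^\pm(y,u)=\max\big(\{u\}\cup\{v>u:\ t_v-t_u\le N(y)\pm3D\}\big).$$

There are at most $(r+1)^{r+1}$ such brackets. By Lemma 1(iii), $\mathbb E_s(g^+-g^-)\le r\rho(6D+1)\preceq1$. Let $A_q$ be the set of words on which (a) fails. It remains to prove (d), which then also gives (b).

If $f\sqsubseteq Y$ then $N_f\le N(Y)$, and if $N_f<N(Y)$ then $f\sqsubseteq Y$. So $Y\in A_q$ implies that some $f=f_{uv}$ is *fast* on $X$, meaning $N_f<\nu(f)-D$, or *slow*, meaning $N_f>\nu(f)+D$. Take $h$ independent trajectories. We bound the probability that, for some short program, each of them has a fast or slow factor.

*Simulations.* Let $G_i(s)=\nu_s(p(i,L])$. It is nonincreasing in $i$ and satisfies

$$G_i(s)=\nu(p)-b(i)+O(1),\qquad G_i(s)=1+\mathbb E_sG_{i\cdot Z_1}(s_2)\quad(i<L).\tag{6}$$

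After subtracting its value at $0$, the function $\kappa(i)=b(i)-\sum_s\lfloor rG_i(s)\rfloor$ is a scoring. The quantity $\hat G(x,s)=\lfloor rG_i(s)\rfloor/r$ depends on $i$ only through $x=\kappa(i)$, and

$$|\hat G(x,s)-\hat G(x',s)|\le|x-x'|/r.\tag{7}$$

Position $L$ is the only position with the largest score, because $G_L=0$ and $G_i\ge1$ for $i<L$.

Apply Lemma 2 to complete phases. On each trajectory, simulate $2K$ phases from $x_0=\kappa(j_u)$. Use the upper simulation if its chosen factor $f_{uv}$ is fast, and the lower simulation if it is slow.

Call phase $k$ *flagged* if $Z_k\in A_{b(x_{k-1})}$. At a flagged phase, the lower simulation stays where it is, and the upper simulation moves to the largest score of level at most $b(x_{k-1})+\nu(Z_k)+3$. By (4), both simulations now always bound the true position.

Put

$$M_k=\hat G(x_k,s_{k+1})-\hat G(x_0,s_1)+k,$$

stopped when $x_k$ reaches the largest score. Up to that time, (6) gives $M_k=k-b(x_k)+b(x_0)+O(1)$.

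For a fast factor, the upper simulation reaches level $b(j_v)$ by time $N_f$. Hence $M_k\le-D+O(1)\le-D/2$ for some $k\le 2K$. For a slow factor, the lower simulation is still before position $j_v$ at time $k=\lfloor\nu(f)+D\rfloor\le2K$. Hence $M_k\ge D/2$.

Let $J=\lceil hK/r^2\rceil$. We distinguish two cases.

*At least $J$ phases are flagged.* Select $J$ of them, and record the level $b(x_{k-1})$ of each. There are at most $\binom{2hK}{J}\le(2er^2)^J$ choices of their locations. Levels are nondecreasing along each trajectory. So the recorded levels are determined by the number of selected phases for each pair of a trajectory and a level, which allows at most $\binom{2hK+J}{J}\le(3er^2)^J$ choices. There are $m^J$ choices of first states.

Generate the trajectories by drawing in advance an independent phase for every trajectory, index and possible first state. For fixed choices as above, the selected phases are then independent. Those with the same recorded level must lie in a common member of the thin family of Lemma 2(d). This case therefore has probability at most

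$$(6e^2mr^4)^J\exp\big((K+1)E_0-\ell J/2\big)\le\exp\big((K+1)E_0-4hK/r^2\big).\tag{8}$$

*Fewer than $J$ phases are flagged.* Fix the table, the function $\hat G$ and the scores $\kappa(j_u)$. Each $r\hat G(\cdot,s)$ is a monotone integer function with domain and range of size $O(rK)$. So these data have at most $e^{KE_1}$ values, with $E_1\preceq r^{2m-3}$. We may take $E_1\ge 2E_0+1$.

Fix also the direction and the index $u$ for each trajectory, in at most $(2r+2)^h$ ways, and the set of flagged locations, in at most $(2er^2)^J$ ways. Now run the simulations with these prescribed flags, applying $\psi^\pm$ at every other location. The resulting processes are independent, and each is adapted to its own phases.

Let $\lambda=c_0/r$. At an unflagged step, the increment of $M$ is $O(\ell)$ in absolute value, by Lemma 2(c). Its conditional mean is $\preceq1/r$ in absolute value, by (6), (7) and Lemma 2(b). By Hoeffding's lemma, the conditional expectation of $e^{\pm\lambda(M_k-M_{k-1})}$ is at most $\exp(\ell^{a'}/r^2)$, where $a'$ does not depend on $a$.

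At a flagged step, the increment is at most $\nu(Z_k)+O(1)$ in absolute value. The same expectation is then $O(1)$, by Lemma 1(ii).

Apply the maximal inequality for nonnegative supermartingales to each trajectory. All $h$ processes deviate by $D/2$ in their prescribed directions with probability at most

$$\exp\big(-\lambda hD/2+2hK\ell^{a'}/r^2+O(J)\big).$$

We have $\lambda D=c_0\ell^aK/r^2$, $\ J\le2hK/r^2$ and $\ln(2r+2)\le K/r^2$. For a sufficiently large constant $a$, the sum over all the fixed choices is therefore at most $\exp(KE_1-4hK/r^2)$.

*Conclusion.* Together with (8), the total probability is at most $2\exp(KE_1-4hK/r^2)$. If $h\ge r^2E_1$, this is at most $2e^{-3hK/r^2}\le e^{-\ell h}$. If $h<r^2E_1$, we use the trivial bound $1\le e^{\ell r^2E_1-\ell h}$. Thus $\{A_q\}$ is thin with budget $\ell r^2E_1\preceq r^{2m-1}$, which does not depend on $K$. □

### 3.6. Completing the Induction

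**Proof of Proposition 1.** Let $m=1$, with stopping probability $\alpha$. Let $n_v$ be the length of $q_v$, replaced by $\infty$ if $q_v$ has an empty letter or is longer than $1+\ell/\alpha$. Take $A_q=\{y:|y|>1+\ell/\alpha\}$, which has probability at most $e^{-\ell}$.

With $d=\lceil1/(\alpha R^2)\rceil$, enclose each finite $n_v$ between $d\lfloor n_v/d\rfloor$ and $d\lfloor n_v/d\rfloor+d-1$. Compute $g^+$ from the lower lengths and $g^-$ from the upper lengths. There are at most $(\ell R^2+3)^R$ brackets. Every value of $|Y|$ has probability at most $\alpha$, so $\mathbb E(g^+-g^-)\le R\cdot\alpha R(d-1)\le1$. This proves the base case.

Now let $m\ge2$. Define $v(u)=\max\{v\ge u:\nu(q_{u+1}\cdots q_v)\le K/2\}$, which is nondecreasing in $u$. If $\nu(y)\le K/2$, then $g_q(y,u)\le v(u)$.

Put $u_0=0$ and $u_{t+1}=v(u_t)+1$, continuing while these indices are at most $R$. Let window $t$ be the subprogram from index $u_t$ to index $v(v(u_t))$, and let $r_t$ be its width. Every window is short, by subadditivity of cost. Every $q_v$ lies in at most two windows, so $\sum_tr_t\le2R$.

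For $u_t\le u\le v(u_t)$, use the bracket of window $t$ given by Lemma 3 or Lemma 4. A window of width zero needs no approximation. Let $A_q$ be the union of the exceptional sets of the windows and of $\{y:\nu(y)>K/2\}$. Then (a) and (b) hold, by Lemma 1(iv).

There are $e^{O(R)}$ arrangements of windows, and $\sum_tr_t^{2m-1}\le(2R)^{2m-1}$. This gives (c). Together with the two rules following Definition 2, it also gives (d). □

## 4. A Matching Lower Bound

In this section we show that every additional state can indeed raise the exponent by two.

**Theorem 2.** *For every $m\ge2$ there is $c>0$ such that, for all large $n$, the following hold with $\varepsilon=c\,n^{-1/(2m)}(\ln n)^{-3/2}$.*

*(i) Some $m$-state source has $\mathbb E\Delta\ge\varepsilon$.*

*(ii) For every algorithm using $n$ transactions, there is a law $\pi$, 2-dominated by an $m$-state source, on which the algorithm fails to return an $\varepsilon$-approximation of $TFSP(\pi,1/2)$ with probability at least $1/2$.*

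*If the states must be labelled by distinct single items, both statements hold with $2m-1$ in place of $2m$.*

### 4.1. Amplifying a Family of Patterns

Let $W_1,W_2,\dots$ be independent, identically distributed finite sequences, called *cells*. A *block* is a pattern $q$ whose greedy match in $W_1W_2\cdots$ always ends at the last symbol of a cell. Let $T_q$ be the index of that cell. We assume that there is a block $o$ with $T_o=1$ always.

**Lemma 5** (Proof in Appendix A). *Let $K$ be large and let $\eta\ge1/K$. Let $\mathcal F$ be a finite set of at least two blocks such that, for distinct $q,q'\in\mathcal F$,*

$$\tfrac34\le\Pr(T_q=1)\le\tfrac9{10},\qquad\Pr(T_q\ne T_{q'})\ge\eta,\qquad|\mathbb ET_q-\mathbb ET_{q'}|\le K^{-3}.$$

*Let $\Gamma$ be independent of the cells, with $\Pr(\Gamma\ge t)=(1-\frac1{6K})^t$. Then there are at least $|\mathcal F|^{K/10}$ concatenations $p$ of $K$ blocks for which the events $\{T_p\le\Gamma\}$ have probabilities in $[3/4,9/10]$ and pairwise symmetric differences of probability*

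$$\Omega\big(\min\{\eta,\ K^{-1/2}(\ln K)^{-3/2}\}\big).$$

Define the *distance* between two patterns as $\pi(\phi_p\ne\phi_{p'})$.

**Proposition 2.** *For $m\ge2$ and large $L$, some $m$-state source admits $\exp(\Omega(L^{2m-1}))$ patterns with true frequencies in $[3/4,9/10]$ and pairwise distances $\Omega(L^{-1}(\ln L)^{-3/2})$. With distinct single items as labels, the same holds with $\exp(\Omega(L^{2m-2}))$ patterns.*

**Proof.** Put $K=L^2$. Each cell completes the current block with probability at least $3/4$, so the means in Lemma 5 lie in $[1,4/3]$. The condition on the means can thus be enforced by keeping a fraction $K^{-3}$ of a family. This loss is negligible for families of size $e^{\Omega(L)}$.

*Two states.* Start in state $\mathsf a$, and switch between $\mathsf a$ and $\mathsf b$ with probability $\alpha$ at each step. With probability $1/(6K)$, a switch from $\mathsf b$ to $\mathsf a$ is replaced by stopping. The cells are $\mathsf a^U\mathsf b^{V}\mathsf a$, where $U$ and $V-1$ are independent and take the value $j\ge0$ with probability $\alpha(1-\alpha)^j$.

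A run is $\mathsf aW_1\cdots W_{\Gamma+1}$ with its last symbol removed. Every pattern ending in $\mathsf{ba}$ is a block, and we take $o=\mathsf{ba}$. For a concatenation $p$ of blocks, the run contains $\mathsf ap$ exactly when $T_p\le\Gamma$.

For single items, take $\alpha=1/4$ and $\mathcal F=\{\mathsf{aba},\mathsf{bba}\}$. The matching times are $1+\mathbb 1[U_1=0]$ and $1+\mathbb 1[V_1=1]$. They have the same law and differ with probability $3/8$. Lemma 5 gives $\exp(\Omega(L^2))$ patterns.

For itemsets, label the states $\{\mathsf a,*\}$ and $\{\mathsf b,*\}$, and take $\alpha=1/(4L)$. Use the blocks $q=w\,\mathsf{ba}$, where $w$ ranges over a code in $\{\mathsf a,*\}^{L-1}\mathsf a$ with size $e^{\Omega(L)}$ and minimum distance $\Omega(L)$. Here $T_q=1$ exactly when $U_1\ge L$, which has probability $(1-\alpha)^L\in[3/4,9/10]$.

Suppose that $w_{j+1}=\mathsf a$ and $w'_{j+1}=*$. Consider the event

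$$U_1=j,\qquad V_1\ge L,\qquad U_2=L-j-2,$$

which has probability $\Omega(L^{-2})$. On this event, the first cell matches exactly $j+1$ symbols of $w$ and at least $j+2$ symbols of $w'$. So $T_{q'}=2<T_q$. These events are disjoint for different $j$, whence $\Pr(T_q\ne T_{q'})=\Omega(1/L)$. Lemma 5 gives $\exp(\Omega(L^3))$ patterns.

*Adding a state.* Given a source and a family of patterns, add a state labelled by a new item $\#$. When the old source stops, the new one stops with probability $1/(6K)$. Otherwise it visits $\#$ and restarts the old source.

The cells are $Y\#$, where $Y$ is an old run. The blocks are $o=\#$ and $q\#$, for $q$ in the old family. Since $T_{q\#}=1$ exactly when $q\sqsubseteq Y$, the first two conditions of Lemma 5 hold. A new run is $W_1\cdots W_\Gamma Y$, and it contains a concatenation $p$ exactly when $T_p\le\Gamma$. Thus each added state multiplies the logarithm of the family size by $\Omega(L^2)$ and preserves the order of the distance bound. □

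### 4.2. From Separated Patterns to Sample Size

We use Fano's inequality in the following form [16]. Suppose that $M$ laws have pairwise Kullback–Leibler divergences at most $\beta$. Then every rule for identifying the law from $n$ samples errs, on one of them, with probability at least $1-(n\beta+\ln2)/\ln M$.

**Proof of Theorem 2.** Take $L=\lceil n^{1/(2m)}\rceil$. Let $\pi_0$ be the source of Proposition 2, and let $\eta=\Theta(L^{-1}(\ln L)^{-3/2})$ be its bound on the distances.

Let $M(\zeta)$ be the largest size of a subfamily with pairwise distances at least $\zeta$. Since $M(\zeta)=1$ for $\zeta>1$, some $\zeta=2^j\eta$ with $j\ge 0$ satisfies

$$\ln\frac{M(\zeta)}{M(2\zeta)}=\Omega(L^{2m-1}/\ln L).$$

The whole family is covered by $M(2\zeta)$ balls of radius $2\zeta$. Hence some subfamily $\mathcal G$ has $\ln|\mathcal G|=\Omega(L^{2m-1}/\ln L)$ and pairwise distances in $[\zeta,4\zeta]$.

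For $p\in\mathcal G$, define

$$\pi_p=\big(1+w(\phi_p-t_{\pi_0}(p))\big)\,\pi_0,\qquad w=\frac{\eta}{2\zeta}\le\frac12.$$

These densities lie in $[1/2,3/2]$, so every pattern of $\mathcal G$ has true frequency at least $5/8$ under every $\pi_p$.

For distinct $p,p'\in\mathcal G$, let $v=\operatorname{Var}_{\pi_0}(\phi_p-\phi_{p'})$. Their frequencies under $\pi_0$ differ by at most $1/4$, and by at most their distance, so $3\zeta/4\le v\le4\zeta$. Bounding the divergence by the $\chi^2$-divergence gives $KL(\pi_p\|\pi_{p'})\le2w^2v\le2\eta$.

The expectations of $\phi_p-\phi_{p'}$ under $\pi_p$ and $\pi_{p'}$ differ by $wv\ge3\eta/8$. So the true frequency of $p$ or of $p'$ differs by at least $3\eta/16$ between the two laws. An $(\eta/6)$-approximation at threshold $1/2$ therefore identifies the law. Since $n\eta=o(\ln|\mathcal G|)$, Fano's inequality proves (ii).

Applied to empirical frequencies on $n'=\lfloor n/4\rfloor$ samples, the same argument gives $\mathbb E\Delta\ge\eta/24$ under some $\pi_p$. By (1), $\mathbb E\tilde R\ge\eta/48$ for that law and sample size.

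Now $\pi_0$ is an equal mixture of $\pi_p$ and another law. With probability at least $1/2$, a sample of size $n$ from $\pi_0$ contains $n'$ draws from the first component. Averaging out the other signs, by Jensen's inequality, gives $\mathbb E\tilde R=\Omega(\eta)$ under $\pi_0$. Since $n^{-1/2}=o(\eta)$, (1) proves (i).

For single items, repeat the argument with $L=\lceil n^{1/(2m-1)}\rceil$. □

## 5. Sources with Bounded Hitting Times

The sources of Section 4 introduce a slower time scale with each new state. Without slow transitions, the exponent no longer depends on the number of states.

**Theorem 3** (Proof in Appendix A). *Let $X$ be a labelled irreducible Markov chain on $m$ states whose expected hitting and return times are at most $H$. Let a transaction consist of the labels of $X_1,\dots,X_\Lambda$, where the length $\Lambda$ may depend on $X$. Let $n\ge8$, and suppose that, for some integer $T$ and some $A\ge1$,*

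$$\Pr(\Lambda>T)\le1/n,\qquad\Pr(\Lambda=t)\le A/T\quad\text{for all }t.$$

*Then, with an absolute implied constant,*

$$\mathbb E\Delta=O\Big(\big(A^2mH^2\ln n/n\big)^{1/3}\Big).$$

Uniform lengths on $\{1,\dots,T\}$ have $A=1$. Geometric lengths have $A=O(\ln n)$, whatever their mean.

The two-state, single-item source of Proposition 2 satisfies the hypotheses with $H=4$, $T=O(K\ln n)$ and $A=O(\ln n)$. By the proof of Theorem 2, its expected maximum deviation is $\tilde\Omega(n^{-1/3})$. So the exponent $1/3$ cannot be improved.

## 6. Algorithm for True Frequent Sequential Pattern Mining

In this section we turn the bounds into guarantees for mining. We use the procedure of Reference [2], which draws a single vector of signs, with an allowance for the randomness of the signs as in Reference [7]. What is new is the bound on the accuracy that it certifies.

**Algorithm 1:** Mining the true frequent sequential patterns.

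*Data:* a dataset $\mathcal D$ of size $n$; $\delta\in(0,1)$; $\theta\in(0,1]$.

1. Draw the signs $\sigma_i$ and compute $\tilde R$.
2. Set $\xi=\sqrt{\ln(3/\delta)/(2n)}$ and $\mu=4\tilde R+10\xi$.
3. Return $\mu$ and $FSP(\mathcal D,\theta-\mu/2)$. For the FPF version, use $\theta+\mu/2$.

**Theorem 4.** *For every $\pi$, with probability at least $1-\delta$, Algorithm 1 returns a $\mu$-approximation (respectively, an FPF $\mu$-approximation) of $TFSP(\pi,\theta)$ with $\mu\le8\,\mathbb E\Delta+24\xi$. In particular, if $\pi$ is 2-dominated by an $m$-state source, then*

$$n=\tilde O(\mu_0^{-2m})+O\big(\mu_0^{-2}\ln(1/\delta)\big)$$

*transactions suffice to obtain $\mu\le\mu_0$.*

**Proof.** Changing one pair $(\tau_i,\sigma_i)$ changes $\Delta$ by at most $1/n$ and $\tilde R$ by at most $2/n$. By McDiarmid's inequality [15], with probability at least $1-\delta$ we have both $\Delta\le\mathbb E\Delta+\xi$ and $|\tilde R-\mathbb E\tilde R|\le2\xi$.

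On this event, (1) gives $\Delta\le2\tilde R+5\xi=\mu/2$, which implies the approximation properties. It also gives

$$\mu\le8\,\mathbb E\Delta+4n^{-1/2}+18\xi\le8\,\mathbb E\Delta+24\xi.$$

The sample size follows from Theorem 1. □

By Theorem 2(ii), the exponent $2m$ is optimal among all algorithms on this class. Under the hypotheses of Theorem 3, the same algorithm certifies the cube-root rate, without being given $m$, $H$ or $A$.

## 7. Discussion

We have shown that, on finite-state sources, long transactions are no statistical obstacle to sequential pattern mining. The number of transactions needed depends on the accuracy and on the number of states. Its exponent is exactly $2m$ in the worst case, and exactly $3$ when hitting times are bounded and lengths are spread out.

The results have several limits. Theorem 1 determines an exponent and is not numerically useful for large $m$, where Theorem 3 and the certificate computed from the data are more relevant. The results do not bound running time. A prescribed transaction length requires a number of states that grows with that length. Theorem 2(i) concerns empirical frequencies, and does not exclude faster model-based estimation when the process is known to be exactly Markov. Finally, for states labelled by distinct single items, our bounds place the exponent between $2m-1$ and $2m$, and we leave its exact value open.

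## Appendix A. Missing Proofs

This appendix proves Lemmas 1, 2 and 5 and Theorem 3.

**Proof of Lemma 1.** (i) From any start, the prefix of $X$ before its first visit to $s$ omits $s$. Hence $\nu_{s'}(f)\le1+\nu_s(f)$ for all $s'$. The bounds on $\nu(ff')$ follow from (3) and the strong Markov property at the end of the match of $f$. The wait for a letter omits a state until its last symbol, so it takes at most two phases. The remaining claims follow from containment.

(ii) Fix a state $c$. For $s,s'\ne c$, let $\beta(s,s')$ be the probability that $X$, started at $s$, visits $c$ before its next visit to $s'$. Let $z$ be a word that omits $c$, and let $n_{ss'}(z)$ count its transitions from $s$ to $s'$.

The greedy match of $z$ cuts a prefix of $X$ into one segment per symbol of $z$, each having at most two phases. If $j$ of the segments after the first contain $c$, then this prefix has at most $2+2j+(j+1)$ phases. Therefore

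$$\nu(z)\le3+3\sum_{s,s'}\beta(s,s')\,n_{ss'}(z).$$

Let $Z^c$ be the longest prefix of $X$ that omits $c$. From $s$, the trajectory reaches $c$ without using the transition $s\to s'$ with probability at least $\beta(s,s')$. So $\Pr(n_{ss'}(Z^c)\ge k)\le(1-\beta(s,s'))^k$, and each term of the sum exceeds $x$ with probability at most $e^{-x}$. Since $Z_1$ is one of the words $Z^c$,

$$\Pr\big(\nu(Z_1)>3+3m^2x\big)\le m^3e^{-x}.$$

This proves (ii).

(iii) Given that phase $k$ of $Y$ has begun, and given the past, that phase is the last with probability at most $\rho$. This proves the first bound.

Let $s^*$ attain $\rho$. A run that never visits $s^*$ has one phase. Otherwise, its part before the first visit has at most one phase, and the rest has one phase with probability $\rho$. So $\Pr_s(N(Y)\le2)\ge\rho$. Iterating gives the second bound.

If $f\not\sqsubseteq Y$ and $N(Y)=k$, then $N_f\ge k$. The event $\{N(Y)\ge k,\ N_f\ge k\}$ is determined when phase $k$ begins. Summing over $k$ gives $\Pr_s(f\not\sqsubseteq Y)\le\rho\sum_k\Pr_s(N_f\ge k)\le\rho\,\nu(f)$.

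(iv) Let $k=\lceil(\ell+1)/\rho\rceil$. By (iii), $N(Y)\le2k$ except with probability $e^{-\ell-1}$, and in that case $\nu(Y)\le\sum_{j\le2k}\nu(Z_j)$. By (ii) and Markov's inequality, this sum exceeds $K/2$ with probability at most $4^ke^{-c_0K/2}$. Take $K$ to be a large constant multiple of $k$. □

**Proof of Lemma 2.** For a phase $z$, let $c(z)$ be its first omitted state in some fixed order. For each $c$ there is a chain $Q_c$ on a subset of $S\setminus\{c\}$ such that, on $\{c(z)=c\}$, the measure $\mu_s$ is at most $\omega$ times the law of the run of $Q_c$ from $s$. If $s$ is not a state of $Q_c$, this restriction of $\mu_s$ is zero.

- For complete phases, take the restriction of $P$ to $S\setminus\{c\}$.
- For final phases, put $\varphi(s)=\Pr_s(Y\text{ omits }c)\le\rho$, and take $Q_c(s,s')=Q(s,s')\varphi(s')/\varphi(s)$ on $\{\varphi>0\}$. Its run has the law of $Y$ conditioned to omit $c$.

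For both kinds, $\int e^{c_0\nu}d\mu_s\le2$, because a final phase is a prefix of a complete one. Choose $\ell_1=O(\ell)$ with $\mu_s(\nu>\ell_1)\le e^{-\ell}$.

Fix an attained level $b$. Let $x_0$ and $x_1$ be the least and greatest scores with levels in $[b,b+\ell_1+3]$. For each integer $x\in[x_0,x_1]$, list two cut points. If $x$ is a score, list $\underline x$ and $\overline x$. Otherwise list twice the first position whose score exceeds $x$.

These cut points are nondecreasing, and they define a program $q'$ of width $2(x_1-x_0)+1=O(r\ell)$. If $x$ has level $b$ and $\nu(z)\le\ell_1$, then by (4)

$$\chi^\pm(z,x)=x_0+\lfloor g_{q'}(z,u^\pm)/2\rfloor,\qquad u^-=2(x-x_0),\quad u^+=u^-+1.$$

Apply the induction hypothesis to $q'$ and each $Q_c$, intersecting the letters with the state set of $Q_c$. With the bracket for $c=c(z)$, put

$$\tilde\psi^\pm(z,x)=\max\{x,\ x_0+\lfloor g^\pm(z,u^\pm)/2\rfloor\}.$$

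Let $\psi^-$ be the least score that is at least $\tilde\psi^-$, and let $\psi^+$ be the greatest score that is at most $\tilde\psi^+$. Let $A_b$ consist of the words with $\nu(z)>\ell_1$ and those that are exceptional for $q'$ and $Q_{c(z)}$. For levels that are not attained, put $A_b=\emptyset$.

Properties (a) and (c) follow from the construction. The rules following Definition 2 show that the sets $A_b$ lie in a thin family with budget $\preceq r^{2m-3}$.

Outside $A_b$, the rounding moves $\tilde\psi^\pm$ towards $\chi^\pm$. By Proposition 1(b) for the chains $Q_c$, this part of the integral in (b) is $\preceq\omega$. On $A_b$ the integrand is $O(r(\ell+\nu(z)))$. By the Cauchy–Schwarz inequality, that part is $O(r\ell e^{-\ell/4})\le r^{-2}\le\omega$.

Finally, scores are integers of size $O(rK)$, so there are $e^{O(rK)}$ choices for the scores and their levels. Given these, the maps are determined by at most $m(K+1)$ brackets, each with $\exp(\ell^{O(1)}r^{2m-3})$ possibilities. Since $2m-3\ge1$, this proves (d). □

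**Proof of Lemma 5.** *Construction.* Let $w=\lceil3\log_2K\rceil$. Choose bits $z_1,\dots,z_K$, extended by zeros, with two properties:

- the set $I=\{i\le K-w:z_i=1\}$ has at least $K/3$ elements;
- for $i\le K-w$ and $i'\ne i$, the windows of length $w$ starting at $i$ and at $i'$ are different.

Uniform random bits have both properties with high probability, because two given windows agree with probability at most $2^{-w}$.

By the Gilbert–Varshamov bound, $\mathcal F^I$ contains a code of relative distance $1/10$ and size at least $|\mathcal F|^{0.4|I|}\ge|\mathcal F|^{K/10}$. A codeword defines $p=q_1\cdots q_K$ as follows. On $I$, use the codeword. Where $z_i=0$, use $o$. Elsewhere, use a fixed member of $\mathcal F$.

Fix two such patterns $p,p'$. They differ on a set $I'\subseteq I$ of at least $K/30$ positions. We will show that

$$\mathbb E|T_p-T_{p'}|=\Omega\big(\min\{\eta K,\ \sqrt K\,w^{-3/2}\}\big).\tag{A1}$$

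*A martingale.* Run both greedy matches on the same cells, extending both patterns by infinitely many copies of $o$. Let $D_t=\mathbb E[T_p-T_{p'}\mid W_1,\dots,W_t]$. Say that the pair *visits* $(i,i')$ if the two matches start blocks $i$ and $i'$ at the same time.

Let $e_0=\mathbb ET_q-1\ge1/10$ for a fixed $q\in\mathcal F$, and put

$$d(i,i')=i'-i+e_0\Big(\sum_{k\ge i}z_k-\sum_{k\ge i'}z_k\Big).$$

The quantity $T_p-K$ is the sum, over the blocks, of the number of cells used minus one. Hence at a visit to $(i,i')$ we have $|D_t-d(i,i')|\le2K^{-2}$. Note also that $d(i+1,i'+1)-d(i,i')=e_0(z_{i'}-z_i)$.

After a visit, wait until some match completes its block. If both do, the pair visits $(i+1,i'+1)$. Otherwise we say that it *splits*. The other match then needs at least one more cell, so at that time

$$|D_t-d(i+1,i'+1)|\ge1-2K^{-2}.\tag{A2}$$

Each cell completes both current blocks with conditional probability at least $1/2$. Applying this when $p$ starts block $i-1$, we see that for each $i$ the pair visits some $(i,i')$ with probability at least $1/2$. For $i=1$ the visit is certain. So one of the following two cases holds.

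*Case 1: the expected number of visits to $(i,i)$ with $i\in I'$ is at least $|I'|/4$.* At such a visit $|D_t|\le2K^{-2}$, and a split follows with probability at least $\eta$. By (A2), the expectation of $|D|$ increases by at least $\eta/2$ up to the next completion of a block. These time intervals are disjoint, and $|D_t|$ is a uniformly integrable submartingale. Hence $\mathbb E|D_\infty|=\Omega(\eta K)$.

*Case 2: the expected number of visits to $(i,i')$ with $i\in I'$ and $i'\ne i$ is at least $|I'|/4$.* At such a visit, let $j<w$ be the first index with $z_{i+j}\ne z_{i'+j}$.

If the pair splits before reaching $(i+j,i'+j)$, then by (A2) the martingale has moved by at least $1/2$ since the visit. Otherwise the pair reaches $(i+j,i'+j)$. With probability at least $1/2$ the next cell then completes both blocks, and the martingale has moved by at least $e_0-4K^{-2}\ge1/20$.

Thus the expected quadratic variation accumulated while $p$ works on blocks $i,\dots,i+w-1$ is $\Omega(1)$. Each cell is counted for at most $w$ values of $i$, so $\mathbb ED_\infty^2=\Omega(K/w)$.

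Each of $T_p$ and $T_{p'}$ is a sum of $K$ independent variables, each dominated by a geometric variable of mean $4/3$. The means of the two sums differ by at most 1. Hence $\mathbb ED_\infty^4=O(K^2)$, and Hölder's inequality gives

$$\mathbb E|D_\infty|\ge\frac{(\mathbb ED_\infty^2)^{3/2}}{(\mathbb ED_\infty^4)^{1/2}}=\Omega\big(\sqrt K\,w^{-3/2}\big).$$

This proves (A1).

*Random stopping.* Since $T_p\ge K$ and $\mathbb ET_p\le4K/3$, we have $7/9\le\Pr(T_p\le\Gamma)\le e^{-1/6}$. The contribution of the event $\max\{T_p,T_{p'}\}>2K$ to (A1) is $e^{-\Omega(K)}$. Every value in $\{0,\dots,2K\}$ has probability $\Omega(1/K)$ under $\Gamma$. Dividing (A1) by $K$ therefore gives the stated bound on the symmetric differences. □

**Proof of Theorem 3.** Let $\gamma=(mH^2\ln n/(An))^{1/3}$. We must show that $\mathbb E\Delta=O(A\gamma)$, and we may assume $\gamma\le1$. Note that $n^{-1/2}\le A\gamma$.

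Replacing $\phi_p$ by $\phi_p\mathbb 1[\Lambda\le T]$ changes the expected maximum deviation by at most $2/n$. After this replacement, only patterns with at most $T$ letters, all nonempty subsets of $S$, matter. There are at most $2^{mT}$ of them.

Let $U_p$ be the time at which the greedy match of $p$ in $X$ ends, and let $u_p=\mathbb EU_p$. The expected remaining time changes by at most $H$ if the current state is changed, since the match can first wait for the other state. It changes by at most $2H$ if one more letter is matched. So the Doob martingale of $U_p$ has increments at most $4H$. By Azuma's inequality, $\xi_p=\mathbb E[U_p\mid X_1,\dots,X_T]-u_p$ satisfies

$$\Pr(|\xi_p|>D)\le2\exp\big(-D^2/(32H^2T)\big).\tag{A3}$$

Write $\phi_p\mathbb 1[\Lambda\le T]=\mathbb 1[u_p\le\Lambda\le T]+e_p$. The interval indicators contribute $O(n^{-1/2})$ to the expected maximum deviation. For every $D>0$,

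$$|e_p|\le\mathbb 1[|\Lambda-u_p|\le D]+\mathbb 1[|\xi_p|>D].\tag{A4}$$

Indeed, the conditional expectation defining $\xi_p$ equals $U_p$ when $U_p\le T$, and it is always at least $\min\{U_p,T\}$.

Suppose first that $T\ge128H^2\ln n/\gamma^2$. Take $D=\gamma T$ and $h=\lceil128mH^2/\gamma^2\rceil$. The bound (A3) is then at most $n^{-1}e^{-\gamma^2T/(64H^2)}$. So the probability that some pattern has $|\xi_p|>D$ on $h$ sampled trajectories is at most $2^{mT}e^{-2mT}\le1/n$.

The interval event in (A4) has probability at most $3A\gamma$. Hence the largest true mean of $|e_p|$, and the expected largest empirical mean, are both $O(A\gamma+n^{-1/2}+h/n)=O(A\gamma)$.

Suppose instead that $T<128H^2\ln n/\gamma^2$. Take $D=8H\sqrt{T\ln n}$. By (A3) and (A4), $\mathbb Ee_p^2=O(AH\sqrt{\ln n/T}+n^{-2})$. By (2), the expected maximum deviation of the functions $e_p$ is

$$O\Big(\sqrt{AmH\sqrt{T\ln n}/n}+mT/n\Big)=O(A\gamma).\qquad\square$$
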